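# Symmetry and the Quadratic Sample Barrier in Sparse Generalized Polynomial and Max-Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which sparse generalized polynomials can be learned efficiently from a number of samples nearly linear in the sparsity $s$. Under a log-normal design, the only obstruction is an orthogonal symmetry of the model. For a fixed model shape, all directions fixed by the symmetry group are estimated to accuracy $\epsilon$ in linear time from $\mathcal O(\epsilon^{-2}s\log(ed/s))$ observations. The other directions are estimated from $\mathcal O(\epsilon^{-2}s^2\log(ed/s))$ observations, and a low-degree lower bound matches the exponent $2$. The same criterion holds after Real Maslov Dequantization at every positive temperature, but it fails in the max-affine limit. An explicit model with eleven pieces and no symmetry has the linear rate at every positive temperature and a quadratic barrier at temperature zero. Nevertheless, a max-affine model has the linear rate whenever no two pieces share both the slope norm and the intercept. This improves the known quadratic guarantee for initialization for almost all parameters. The main tool is an exact formula for the inverse regression space of a generalized polynomial.

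## 1 Introduction

Let a response be generated from covariates $x\sim\mathrm N(0,I_d)$ as
$$y=f(x)+z,$$
where the noise $z$ is zero-mean, sub-Gaussian, independent of $x$, and possibly zero. We study the three regression functions that appear in the work of Kanj, Kim and Lee [10]:
$$f(x)=\sum_{j=1}^k\sigma_j\exp(\langle a_j,x\rangle+b_j),\tag{P}$$
$$f(x)=\varsigma\log\Big|\sum_{j=1}^k\sigma_j\exp\big((\langle a_j,x\rangle+b_j)/\varsigma\big)\Big|,\tag{D}$$
$$f(x)=\max_{j\in[k]}\,(\langle a_j,x\rangle+b_j).\tag{M}$$
Here $\sigma_j\in\{\pm1\}$, and the slopes $a_j$ are distinct and have at most $s$ nonzero entries each. Model (P) is a generalized polynomial in the log-normal variables $e^{x_1},\dots,e^{x_d}$. Model (D) is a generalized polynomial observed through Real Maslov Dequantization (RMD) at temperature $\varsigma>0$. The max-affine model (M) is the limit of (D) as $\varsigma\to0$. In (M) we assume that every piece is the unique maximum somewhere.

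Let $V$ be the span of the slopes. The *symmetry group* $G$ consists of the orthogonal maps of $V$ that preserve $f$. Equivalently, it consists of the permutations of the terms that preserve the Gram matrix $(\langle a_i,a_j\rangle)$, the intercepts and the signs. In (D) a permutation may instead reverse all signs, and in (M) there are no signs.

The *shape* of a model consists of its type, Gram matrix, intercepts, signs, temperature and noise distribution. It does not involve $d$, $s$, or the position of $V$ in $\mathbb R^d$.

**Motivation.** The two stages of the method in [10] have different costs. The local analysis of sparse gradient descent asks for about $s\log(d/s)$ samples. The initialization, a sparse version of the spectral method of Ghosh et al. [9], asks for at least $s^2\log^4d$. Some models should need the larger number, since (M) includes sparse phase retrieval, for which a low-degree barrier at $s^2$ is known [2]. We ask *which* models need it, and whether dequantization changes the answer.

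Three lines of work bear on this question.

1. *Inverse regression.* Sliced inverse regression (SIR) [12] has sparse versions with error of order $\sqrt{s\log d/n}$ [13]. They assume the coverage condition, which says that the values of $\mathbb E[x\mid y]$ span $V$. Symmetry has long been known to violate this condition [5].
2. *Generative exponents.* Troiani et al. [15] and Damian, Lee and Bruna [7] describe the difficulty of dense multi-index models through iterated conditional moments; see also [8], and [4] for sparse single-index models. These criteria still have to be evaluated for each link function. Piecewise linear links have generative leap at most two [7], but that bound does not separate $s$ from $s^2$. Random shifts of the design are known to make single-index models easy [6], but this does not decide the question for a given model.
3. *Two-component mixtures.* The closest precedent is due to Arpino and Venkataramanan [2]. They show that detection in a mixture of two sparse linear regressions is hard only in the symmetric balanced case.

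| | Model | Condition | Samples |
|---|---|---|---|
| [9] | max-affine | sparsity not used | $\tilde{\mathcal O}(d)$ |
| [10] | sparse max-affine | joint sparsity | at least $s^2\log^4d$ |
| [13] | sparse multi-index | coverage assumed | $\mathcal O(s\log d)$ |
| [2] | two-component mixture (detection) | not symmetric balanced | $\mathcal O(s\log d)$ |
| **This paper** | (P), (D), any fixed $k$ | no symmetry | $\mathcal O(s\log(ed/s))$ |
| **This paper** | (M), any fixed $k$ | distinct pairs $(\lVert a_j\rVert,b_j)$ | $\mathcal O(s\log(ed/s))$ |

*Table 1: Sample sizes required by polynomial-time guarantees, for a fixed shape and accuracy.*

**Contributions.** It is easy to see that a symmetry hides directions from first-order statistics. Our main result is the converse for generalized polynomials. It allows any number of terms, arbitrary signs and linearly dependent exponents, and it makes no genericity assumption.

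**Theorem 1.1 (Informal).** *In models (P) and (D), the subspace fixed by $G$ can be estimated to accuracy $\epsilon$ in time $\mathcal O(nd)$ from $n=\mathcal O(\epsilon^{-2}s\log(ed/s))$ observations. If $G$ is nontrivial, polynomials of degree $D$ cannot detect the remaining directions from $o(\min(s^2/D,d))$ observations, even when the fixed subspace is revealed.*

**Theorem 1.2 (Informal).** *In model (M), all parameters can be estimated to accuracy $\epsilon$ in polynomial time from $\mathcal O(\epsilon^{-2}s\log(ed/s))$ observations if the pairs $(\|a_j\|,b_j)$ are distinct. However, some max-affine models with trivial $G$ have the quadratic barrier.*

Theorem 1.1 is not simply a statement that SIR succeeds. We give a six-term generalized polynomial with no symmetry that violates the coverage condition, so inverse regression has to be iterated.

The structural results of Section 2 and the examples of Section 5 are the new part of the paper. The algorithm adapts the subspace conditioning of [7, 8, 15] to sparse vectors, and the lower bound follows the low-degree method [11] as used in [2, 7]. Both are proved in full.

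**Paper organization.** Section 2 identifies the directions that first-order statistics can reach. Section 3 estimates them, and Section 4 gives the lower bound for the others. Section 5 contains examples and Section 6 lists limitations. Proofs are in the appendices.

**Notation.** $P_U$ is the orthogonal projection onto $U$, and $\mathrm{Fix}(H)$ is the subspace fixed by a group $H$. The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. An *exponential sum* is a function $g(x)=\sum_{a\in A}c_ae^{\langle a,x\rangle}$ with a finite nonempty exponent set $A$ and nonzero real coefficients. Two exponential sums are *equivalent* if they differ by an orthogonal change of variables.

## 2 First-Order Analysis of the Three Models

### 2.1 Closed Subspaces

Once a subspace $U$ is known, $P_Ux$ can be treated as part of the response. Inverse regression then finds a new direction unless $U$ has the following property.

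**Definition 2.1.** A subspace $U\subseteq V$ is *closed* if $\mathbb E[x\mid y,P_Ux]\in U$ almost surely.

The space $V$ is closed, and the tower property shows that intersections of closed subspaces are closed. Hence there is a smallest closed subspace $U_\star$. In the terminology of [7], the generative leap equals one exactly when $U_\star=V$.

If $H$ is a subgroup of $G$, then $U=\mathrm{Fix}(H)$ is closed. Indeed, each element of $H$ preserves the law of $x$ and leaves $(y,P_Ux)$ unchanged, so it fixes the conditional mean. Thus $U_\star\subseteq\mathrm{Fix}(G)$ in all three models.

### 2.2 Theoretical Analysis of Closed Subspaces

**Theorem 2.2.** *In models (P) and (D), a subspace of $V$ is closed if and only if it equals $\mathrm{Fix}(H)$ for a subgroup $H$ of $G$. In particular,*
$$U_\star=\mathrm{Fix}(G),$$
*and $U_\star=V$ if and only if $G$ is trivial.*

The proof starts from an exact description of a single pass of inverse regression. That description involves the affine symmetries of $f$, acting on the exponents as points.

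**Theorem 2.3.** *In model (P), write $f(x)=\sum_{a\in A}c_ae^{\langle a,x\rangle}$. Let $\Gamma$ be the group of affine isometries of $V$ that preserve $f$. Put two exponents in the same class if an element of $\Gamma$ maps one to the other. Then*
$$\operatorname{span}\{\mathbb E[x\,\psi(y)]:\psi\text{ bounded}\}=\operatorname{span}\{m_J:J\text{ a class}\},\qquad m_J=\sum_{a\in J}c_ae^{\|a\|^2/2}a.$$

For max-affine models, a proper closed subspace forces a tie between pieces.

**Theorem 2.4.** *In model (M), let $U\ne V$ be closed. Then there is a set $J\subseteq[k]$ with $|J|\ge2$ on which $b_j$, $\|a_j\|$ and $P_Ua_j$ are constant, and $\sum_{j\in J}(a_j-P_Ua_j)=0$. In particular, $U_\star=V$ if the pairs $(\|a_j\|,b_j)$ are distinct.*

**Remark 2.5.** The last condition says that no two pieces have the same marginal distribution. For $k=2$ it is also necessary, because a tie yields a reflection that exchanges the pieces.

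## 3 Initialization from Nearly Linear Sample Size

### 3.1 Initialization Algorithms

Put $H_1(x)=x$ and $H_2(x)=xx^\top-I_d$. The first algorithm averages $H_\ell(x)$ against bounded random weights that depend on the response and on the directions found so far.

**Algorithm 1: Iterated sparse inverse regression of order $\ell\in\{1,2\}$.** Split the data into $k$ batches of equal size. For $t=1,\dots,k$:

1. Draw independent standard normal scalars $\tau_t,\vartheta_t,\eta_{t1},\dots,\eta_{t,t-1}$. Set $\hat\lambda_t=\sum_{i<t}\eta_{ti}\hat v_i$.
2. Let $\tilde T_t$ be the average over batch $t$ of $e^{-(y-\tau_t)^2}\cos(\langle\hat\lambda_t,x\rangle+\vartheta_t)\,H_\ell(x)$.
3. Form $\hat T_t$ by keeping the $(ks)^\ell$ entries of $\tilde T_t$ that are largest in magnitude.
4. If $\ell=1$, set $\hat v_t=\hat T_t$. If $\ell=2$, set $\hat v_t=\hat T_t\zeta_t$ with a fresh $\zeta_t\sim\mathrm N(0,I_d)$.

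Return $\hat V=\operatorname{span}(\hat v_1,\dots,\hat v_k)$.

The second algorithm is a covering search of the kind used in [9, 10]. Write $\theta_j=[a_j;b_j]$, and suppose that a bound $R\ge\max_j\|\theta_j\|$ is known.

**Algorithm 2: Discrete search.** Let $\mathcal N$ be a maximal $\epsilon$-separated subset of the ball of radius $R$ in $\hat V\times\mathbb R$. On $n$ fresh observations, minimize the squared loss over $\mathcal N^k$, and also over the signs in model (P).

For fixed $k$ and $R$, the two algorithms take $\mathcal O(nd^\ell)$ and $\mathcal O(nd+n\epsilon^{-k(k+1)})$ operations.

### 3.2 Theoretical Analysis of Initialization

Let $U_1=U_\star$ and $U_2=V$.

**Theorem 3.1.** *Fix a shape of any of the three types and $\delta\in(0,1)$. There is a constant $C$, depending only on the shape and $\delta$, with the following property. If $\epsilon\in(0,1)$ and*
$$n\ge C\epsilon^{-2}s^\ell\log(ed/s),\tag{1}$$
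*then Algorithm 1 of order $\ell$ satisfies $\|(I-P_{\hat V})P_{U_\ell}\|\le\epsilon$ with probability at least $1-\delta$.*

Let $\operatorname{dist}(\theta',\theta)$ be the Euclidean distance between parameter lists, minimized over permutations of the terms. In model (P) the signs count as additional coordinates.

**Theorem 3.2.** *Consider model (P), model (M), or model (D) with positive signs and known temperature. Suppose that $U_\ell=V$. There is a constant $C$, depending only on the shape, $R$ and $\delta$, such that under (1) the output $\hat\theta$ of Algorithms 1 and 2 satisfies $\operatorname{dist}(\hat\theta,\theta)\le C\epsilon$ with probability at least $1-\delta$.*

**Remark 3.3.**

1. By Theorems 2.2 and 2.4, order $\ell=1$ suffices for every generalized polynomial without symmetry and every max-affine model without a tie.
2. Order $\ell=2$ always suffices. The guarantee in [10] carries a further factor $(\min_i[P_V]_{ii})^{-2}$, with the minimum taken over the support. No such factor appears here, because the support is not recovered exactly.
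3. With unlimited computation, $\mathcal O(\epsilon^{-2}s\log(ed/s))$ observations suffice to estimate $V$ for every shape (Appendix D.1). The barrier in the next section is therefore computational.

## 4 A Low-Degree Barrier beyond the Closed Subspace

Fix a shape with $q=\dim V-\dim U_\star\ge1$. In orthonormal coordinates, write the regression function as $f(u,\xi)$ with $u\in U_\star$ and $\xi\in\mathbb R^q$. Let the covariates be $x=(u,x^{(1)},\dots,x^{(q)})$ with $x^{(l)}\in\mathbb R^{d_0}$. Consider two laws for $n$ observations with $y=f(u,\xi)+z$.

- Under $\mathbb P$, we have $\xi_l=\langle\beta_l,x^{(l)}\rangle$. The vectors $\beta_l$ are drawn once, independently and uniformly among vectors with exactly $s_0$ nonzero entries, each equal to $\pm s_0^{-1/2}$.
- Under $\mathbb Q$, the vector $\xi$ is an independent standard Gaussian in each observation.

Under $\mathbb P$ the data follow the given shape with $d=\dim U_\star+qd_0$ and $s=\dim U_\star+qs_0$. Under $\mathbb Q$ no covariate outside $U_\star$ is relevant.

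**Theorem 4.1.** *Let $D\le n$, and suppose that*
$$\kappa:=8eq^2n\left(\frac1{d_0}+\frac D{s_0^2}\right)\le\frac14.$$
*Let $T\in L^2(\mathbb Q)$ be a polynomial of degree at most $D$ in the variables $x_i^{(l)}$, whose coefficients are arbitrary functions of $(y_i,u_i)_{i\le n}$. Then*
$$(\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T)^2\le2\kappa\operatorname{Var}_{\mathbb Q}T.$$

For $s\le\sqrt d$ and polylogarithmic $D$, this matches (1) with $\ell=2$ up to logarithms. In this sense the exponent of $s$ in models (P) and (D) is one when $G$ is trivial and two otherwise.

## 5 Examples

### 5.1 An Asymmetric Model that Violates Coverage

Index six unit vectors by the symmetric group $S_3$, with $\langle a_\pi,a_{\pi'}\rangle=w(\pi^{-1}\pi')$. Here $w(e)=1$, the values on the three transpositions are $0.1$, $0.2$ and $0.3$, and $w$ vanishes on the two 3-cycles. The Gram matrix is strictly diagonally dominant, so $\dim V=6$. Let
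$$f(x)=\sum_{\pi\in S_3}\exp\langle a_\pi,x+a_e\rangle.$$

An orthogonal map that permutes these vectors and fixes $a_\pi$ also fixes $a_{\pi\tau}$ for each transposition $\tau$, so it is the identity. The orthogonal maps that permute the vectors are therefore the six left multiplications $O_\pi$. An element of $\Gamma$ is determined by its linear part (Appendix A.2), so $\Gamma$ consists of the maps $x\mapsto O_\pi(x+a_e)-a_e$. Only the identity fixes the origin, and $G$ is trivial.

The map with linear part $O_{\pi^{-1}}$ sends $a_\pi$ to $a_{\pi^{-1}}$. The two 3-cycles thus lie in one class. By Theorem 2.3, one pass of inverse regression finds at most five directions. By Theorem 2.2, iteration finds all six.

### 5.2 A Barrier Created by Discarding the Sign

Let $f(x)=e^{\langle a_1,x\rangle}-e^{\langle a_2,x\rangle}$ with $a_1\neq a_2$ and $\|a_1\|=\|a_2\|$. Its symmetry group is trivial, so it has the linear rate. RMD keeps only the absolute value, and the reflection that exchanges $a_1$ and $a_2$ then becomes a symmetry. The corresponding model (D) has the quadratic barrier at every temperature.

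### 5.3 A Barrier Created at Temperature Zero

In the plane, let $e_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$, $v=(1,1)/\sqrt2$ and $h(x)=\max_{0\le j\le5}\langle e_j,x\rangle$. Define
$$f(x)=\max\Big\{h(x),\ \ 1+\tfrac14|\langle v,x\rangle|,\ \ 2\max_{j\in\{0,2,4\}}\langle e_j,x\rangle-2\Big\}.$$
The eleven pieces are the unique maxima at $\frac32e_j$, at $\pm\frac12v$, and at $3e_0,3e_2,3e_4$, respectively. A symmetry must preserve both the triangle $\{e_0,e_2,e_4\}$ and the line through $v$. Only the identity does so.

Since $\|x\|\le2h(x)$, the second entry is at most $1+h/2$. The third entry is at most $2h-2$. This gives two cases for the set $\{f\le t\}$.

- For $t\le2$, the third constraint is redundant and the set is centrally symmetric.
- For $t\ge2$, the second constraint is redundant and the set is invariant under rotation by $2\pi/3$.

Hence $\mathbb E[x\mathbf 1\{f\le t\}]=0$ for all $t$, and $U_\star=\{0\}$. Theorem 4.1 applies to the whole of $V$.

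Model (D) with the same parameters and positive signs is uniformly within $\varsigma\log11$ of $f$. Its symmetry group is trivial, so it has the linear rate for every $\varsigma>0$.

## 6 Discussion

For generalized polynomials, the choice between $s$ and $s^2$ is decided by a finite test on the Gram matrix and the coefficients. Dequantization can move a model to the harder side in two ways: by discarding the sign, and by passing to temperature zero.

The results have the following limitations.

- The design is Gaussian, and the constants are not explicit. They depend on the shape and are not uniform near the hard shapes.
- Theorem 4.1 concerns low-degree tests. It is standard evidence of hardness, not a bound for all polynomial-time algorithms.
- For (D) with mixed signs, we estimate $V$ but not the individual parameters.
- Max-affine models that have ties but no symmetry are not classified. Section 5.3 shows that the criterion of Theorem 2.2 does not extend to them.

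## References

1. T. W. Anderson and S. G. Ghurye. Identification of parameters by the distribution of a maximum random variable. *J. Roy. Statist. Soc. B* 39, 1977.
2. G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.
3. O. J. Assaad. Correlated Gaussian moments determine polynomials up to orthogonal equivalence. arXiv:2608.14475.
4. S. Chen, B. Wu, M. Lu, Z. Yang and T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
5. R. D. Cook and S. Weisberg. Comment on "Sliced inverse regression for dimension reduction". *JASA* 86, 1991.
6. E. Cornacchia, D. Mikulincer and E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. *COLT*, 2025.
7. A. Damian, J. D. Lee and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
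8. I. Diakonikolas, G. Iakovidis, D. M. Kane and L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
9. A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran. Max-affine regression: Provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255.
10. H. Kanj, S. Kim and K. Lee. Sparse max-affine regression. arXiv:2411.02225.
11. D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.
12. K.-C. Li. Sliced inverse regression for dimension reduction. *JASA* 86, 1991.
13. Q. Lin, Z. Zhao and J. S. Liu. Sparse sliced inverse regression via Lasso. *JASA* 114, 2019.
14. R. Magnanini and S. Sakaguchi. The spatial critical points not moving along the heat flow. *J. Anal. Math.* 71, 1997.
15. E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro and F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

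## Appendix A. Proofs of Theorems 2.2 and 2.3

The component of $x$ orthogonal to $V$ is independent of everything else, so we work inside $V$. The auxiliary lemmas are in Appendix B.

### A.1 Proof of Theorem 2.3

Let $g=\sum_{a\in A}c_ae^{\langle a,\cdot\rangle}$ be an exponential sum, with classes $J$ and vectors $m_J$ as in the theorem. We show that the following are equivalent for a vector $v$:

- (a) $\mathbb E[\langle v,x\rangle\mid g(x)]=0$;
- (b) $\mathbb E[\langle v,x\rangle g(x)^m]=0$ for all $m\ge1$;
- (c) $\langle v,m_J\rangle=0$ for every class $J$.

By Lemma B.1, (a) is equivalent to $\mathbb E[\langle v,x\rangle\mid y]=0$. The theorem then follows by taking orthogonal complements.

The identity $g(Ox+a')=g(x+a)$ holds for all $x$ exactly when the isometry $x\mapsto O(x-a)+a'$ preserves $g$. Thus $g(\cdot+a)$ and $g(\cdot+a')$ are equivalent exactly when $a$ and $a'$ are in the same class. Choose a representative $a_J$ of each class. Gaussian integration by parts and the shift formula
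$$\mathbb E[e^{\langle a,x\rangle}F(x)]=e^{\|a\|^2/2}\,\mathbb EF(x+a)\tag{2}$$
give, for $\psi(t)=t^m$ or $\psi(t)=e^{i\omega t}$,
$$\mathbb E[\langle v,x\rangle\psi(g(x))]=\sum_{a\in A}c_a\langle v,a\rangle\,\mathbb E[e^{\langle a,x\rangle}\psi'(g(x))]=\sum_J\langle v,m_J\rangle\,\mathbb E\psi'(g(x+a_J)).\tag{3}$$

Since $g(x)$ has all moments, (a) implies (b). If (b) holds, then (3) gives $\sum_J\langle v,m_J\rangle\mathbb E g(x+a_J)^m=0$ for all $m\ge0$, and Lemma B.3 gives (c). If (c) holds, then (3) vanishes for every $\psi(t)=e^{i\omega t}$, which is (a). ∎

### A.2 Models with No First-Order Direction

Section 5.1 shows that affine symmetries can hide some directions. The next lemma shows that they hide all directions only if they are linear.

**Lemma A.1.** *Let the exponents of an exponential sum $g$ span the space, and suppose that $\mathbb E[xg(x)^m]=0$ for all $m\ge1$. Then no nonzero vector is fixed by all orthogonal symmetries of $g$.*

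*Proof.* By Appendix A.1, every $m_J$ is zero.

*Step 1: the center of $\Gamma$.* If $x\mapsto Ox+\tau$ preserves $g$, then $O^\top$ permutes $A$ and $c_ae^{\langle a,\tau\rangle}=c_{O^\top a}$. Since $A$ spans, the permutation determines $O$, and $O$ determines $\tau$. So $\Gamma$ is finite, and it fixes the point $p=|\Gamma|^{-1}\sum_{\gamma\in\Gamma}\gamma(0)$. We can therefore write
$$\Gamma=\{x\mapsto p+O(x-p):O\in H\}$$
for a finite orthogonal group $H$. The definition of $p$ gives $\sum_{O\in H}Op=0$.

The function $g(p+\cdot)$ is $H$-invariant. Hence $H$ permutes $A$ and preserves the coefficients $\tilde c_a=c_ae^{\langle a,p\rangle}$. Two exponents $a,a'$ are in one class exactly when $a'-p\in H(a-p)$.

*Step 2: a convolution identity.* We have
$$c_ae^{\|a\|^2/2}=\tilde c_a\,e^{(\|a-p\|^2-\|p\|^2)/2},$$
and $\|a-p\|$ is constant on each class. So $\langle m_J,p\rangle=0$ gives $\sum_{a\in J}\tilde c_a\langle a,p\rangle=0$. In other words, the signed measure $\sum_a\tilde c_a\langle a,p\rangle\delta_{a-p}$ gives mass zero to every $H$-orbit. The sum of its images under $H$ is therefore zero. Substituting $a$ for $Oa$ in that sum, and writing $B=\{-Op:O\in H\}$, we obtain
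$$\sum_{a\in A}\sum_{b\in B}\tilde c_a\langle a,b\rangle\,\delta_{a+b}=0.\tag{4}$$

*Step 3: the center is the origin.* Suppose that $p\ne0$, and let $S=\operatorname{span}B$. Let $x_0$ be a longest vector among the $P_Sa$ with $a\in A$. It is nonzero because $A$ spans.

Choose $x_1$ so that $\langle\cdot,x_1\rangle$ has unique maximizers $a^*$ on $A$ and $b^*$ on $B$. Take it so close to $x_0$ that these points also maximize $\langle\cdot,x_0\rangle$. The Cauchy–Schwarz inequality then forces $P_Sa^*=x_0$. The numbers $\langle b,x_0\rangle$, $b\in B$, sum to zero and are not all zero, so
$$\langle a^*,b^*\rangle=\langle x_0,b^*\rangle>0.$$
The point $a^*+b^*$ has only one representation in $A+B$. Its mass in (4) is thus nonzero, a contradiction.

*Step 4: conclusion.* Since $p=0$, the group $\Gamma$ is the orthogonal symmetry group and the classes are its orbits in $A$. The weight $c_ae^{\|a\|^2/2}$ is constant on each orbit, so each orbit sums to zero. A fixed vector has a constant inner product with the points of an orbit, and that constant must be zero. The vector is then orthogonal to $A$, so it vanishes. ∎

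### A.3 Proof of Theorem 2.2

Section 2.1 shows that fixed spaces are closed. For the converse, define an exponential sum $g$ as follows. In model (P), let $g=f$. In model (D), let $g=e^{2f/\varsigma}$, the square of the sum inside the absolute value.

In both cases $g(x)$ and $f(x)$ determine each other, and the symmetry group of $g$ is $G$. The exponents of $g$ span $V$. In model (D) this holds because they include $2a_j/\varsigma$ for every vertex $a_j$ of the convex hull of the slopes.

Let $U\neq V$ be closed, put $W=V\cap U^\perp$, and write $x=u+\xi$ with $u\in U$ and $\xi\in W$. By Lemma B.1, $\mathbb E[\xi\mid g(x),u]=0$. Hence, for almost every $u$,
$$\mathbb E_\xi[\xi\,g(u+\xi)^m]=0\quad\text{for all }m\ge1.$$
Fix such a $u$ outside the null set of Lemma B.2, applied with $g'=g$. The exponents of $g(u+\cdot)$ span $W$. By Lemma A.1, its orthogonal symmetry group $H_0$ fixes no nonzero vector of $W$. By Lemma B.2, the group $H=\{I_U\oplus O:O\in H_0\}$ is a subgroup of $G$. Its fixed space is $U$. ∎

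## Appendix B. Auxiliary Lemmas

**Lemma B.1.** *For an integrable $Q(x)$ and a subspace $U$, the following are equivalent:*

1. $\mathbb E[Q\mid f(x),P_Ux]=0$;
2. $\mathbb E[Q\mid y,P_Ux]=0$;
3. $\mathbb E[Q\,e^{-(y-\tau)^2}\cos(\langle\lambda,x\rangle+\vartheta)]=0$ *for all $\tau,\vartheta\in\mathbb R$ and $\lambda\in U$.*

*Proof.* For $\omega\in\mathbb R$ and $\lambda\in U$,
$$\mathbb E[Qe^{i\omega y+i\langle\lambda,x\rangle}]=\mathbb E[e^{i\omega z}]\;\mathbb E[Qe^{i\omega f(x)+i\langle\lambda,x\rangle}].$$
By Fourier uniqueness, item 2 says that the left side vanishes identically, and item 1 says the same of the last factor. The characteristic function of $z$ is entire, so its zeros are isolated. Continuity gives the equivalence of items 1 and 2. Item 3 says that $\mathbb E[Qe^{-(y-\tau)^2}e^{i\langle\lambda,x\rangle}]$ vanishes identically. The Fourier transform of this function in $\tau$ is the left side above times a Gaussian. ∎

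**Lemma B.2.** *Let $g,g'$ be exponential sums on an orthogonal sum $U\oplus W$, with exponent sets $A,A'$. For all $u\in U$ outside a null set:*

1. *$g(u+\cdot)$ and $g'(u+\cdot)$ are exponential sums on $W$ with exponent sets $P_WA$ and $P_WA'$;*
2. *if an orthogonal map $O$ of $W$ satisfies $g'(u+O\xi)=g(u+\xi)$ for all $\xi$, then the same identity holds with $u$ replaced by any point of $U$.*

*Proof.* Write $g(u+\xi)=\sum_{\beta\in P_WA}C_\beta(u)e^{\langle\beta,\xi\rangle}$, and define $C'_{\beta'}$ similarly. These coefficients are nonzero analytic functions. Remove their zero sets, which gives item 1. Also remove the zero sets of those differences $C_\beta-C'_{\beta'}$ that are not identically zero. The identity in item 2 says that $O$ maps $P_WA$ onto $P_WA'$ and that $C'_{O\beta}(u)=C_\beta(u)$ for all $\beta$. For the remaining $u$, this forces $C'_{O\beta}\equiv C_\beta$. ∎

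The last lemma is the analytic core of the paper. Identifying Gaussian parameters by isolating a dominant term is a classical idea [1]. Here the entire expansion around the dominant terms is used to lower the dimension. A related rigidity theorem for ordinary polynomials [3] uses joint moments at several correlated inputs.

**Lemma B.3.** *Let $g_1,\dots,g_N$ be pairwise inequivalent exponential sums on $\mathbb R^r$, and let $x\sim\mathrm N(0,I_r)$. If $\sum_iw_i\,\mathbb Eg_i(x)^m=0$ for all integers $m\ge0$, then all $w_i$ are zero.*

*Proof.* We use induction on $r$. Discard the terms with $w_i=0$, and suppose that some remain. Let $\rho$ be the largest norm of an exponent of a remaining $g_i$. If $\rho=0$, which includes the case $r=0$, the $g_i$ are distinct constants and a Vandermonde determinant gives a contradiction. So assume $\rho>0$.

Call $(i,a)$ *leading* if $a$ is an exponent of $g_i$ with $\|a\|=\rho$. For such a pair, write
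$$g_i(x)=c_{i,a}e^{\langle a,x\rangle}(1+h_{i,a}(x)).$$

*Step 1: expansion of the moments.* The multinomial theorem gives
$$e^{-m^2\rho^2/2}\,\mathbb Eg_i^m=\sum_{|\nu|=m}\binom m\nu\prod_ac_{i,a}^{\nu_a}\;\exp\Big(-\frac12\sum_{a,a'}\nu_a\nu_{a'}(\rho^2-\langle a,a'\rangle)\Big).$$
There is $\eta>0$ such that $\rho^2-\langle a,a'\rangle\ge\eta$, except when $a=a'$ is leading, in which case it is zero. Let $K=\max_i\sum_a|c_{i,a}|$. Fix an integer $L$ and take $m>2L$.

If $\nu_a<m-L$ for every leading $a$, the quadratic form is at least
$$\eta\Big(m^2-\sum_{a\text{ leading}}\nu_a^2\Big)\ge\eta mL.$$
These terms contribute at most $(Ke^{-\eta L/2})^m$ in absolute value.

Every other $\nu$ has exactly one leading $a$ with $\nu_a=m-q$ for some $q\le L$. By (2), the terms with given $a$ and $q$ sum to $\binom mqc_{i,a}^m\,\mathbb Eh_{i,a}(x+ma)^q$. The hypothesis therefore yields
$$\sum_{q=0}^L\binom mqS_q(m)=\mathcal O\big((Ke^{-\eta L/2})^m\big),\qquad S_q(m)=\sum_{(i,a)\text{ leading}}w_ic_{i,a}^m\,\mathbb Eh_{i,a}(x+ma)^q.\tag{5}$$

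*Step 2: every $S_q$ vanishes.* Since $\mathbb Ee^{\langle b,x+ma\rangle}=e^{\|b\|^2/2}(e^{\langle a,b\rangle})^m$, each $S_q(m)$ is a finite sum $\sum_\lambda s_{q,\lambda}\lambda^m$ over nonzero reals $\lambda$. The bases contributed by $(i,a)$ have the sign of $c_{i,a}$.

The left side of (5) is $\sum_\lambda p_\lambda(m)\lambda^m$, where $p_\lambda(m)=\sum_{q\le L}s_{q,\lambda}\binom mq$. Its generating function has a pole at $1/\lambda$ whenever $p_\lambda\ne0$. So (5) forces $p_\lambda=0$ for $|\lambda|>Ke^{-\eta L/2}$. The polynomials $\binom mq$ have distinct degrees, hence $s_{q,\lambda}=0$ for these $\lambda$ and all $q\le L$. Letting $L\to\infty$ shows that every $s_{q,\lambda}$ is zero.

*Step 3: freezing one coordinate.* Fix a leading pair $\omega_0=(i_0,a_0)$, and let $\sigma$ be the sign of its coefficient. Let $\Omega$ be the set of leading pairs with this sign. Keeping only the bases of sign $\sigma$ gives
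$$\sum_{(i,a)\in\Omega}w_i|c_{i,a}|^m\,\mathbb Eh_{i,a}(x+ma)^q=0\quad\text{for all real }m\text{ and all }q\ge0.\tag{6}$$

For $\omega=(i,a)\in\Omega$, put $w_\omega=w_i$ and define $t_\omega$ by $|c_{i,a}|=e^{\rho t_\omega}$. Choose an orthogonal $O_\omega$ that maps the first basis vector to $a/\rho$. On $\mathbb R\times\mathbb R^{r-1}$, define the exponential sum
$$F_\omega(t,\xi)=\sigma e^{-\rho t}g_i\big(O_\omega(t-t_\omega,\xi)\big)=1+h_{i,a}\big(O_\omega(t-t_\omega,\xi)\big).$$
Let $\phi$ be the standard normal density. Multiplying (6) by $e^{m^2\rho^2/2}$ and using (2) gives
$$\int e^{m\rho t}\sum_{\omega\in\Omega}w_\omega\,\phi(t-t_\omega)\,\mathbb E_\xi(F_\omega(t,\xi)-1)^q\,dt=0\quad\text{for all real }m.$$
Uniqueness of the Laplace transform and the binomial theorem imply
$$\sum_{\omega\in\Omega}w_\omega\,\phi(t-t_\omega)\,\mathbb E_\xi F_\omega(t,\xi)^q=0\quad\text{for all }t\text{ and all }q\ge0.\tag{7}$$

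*Step 4: induction.* Let $\Omega_0$ be the set of $\omega\in\Omega$ for which $F_\omega(t,O\xi)=F_{\omega_0}(t,\xi)$ holds identically in $(t,\xi)$ for some orthogonal $O$. By Lemma B.2, for almost every $t$ the sections $F_\omega(t,\cdot)$ are exponential sums, and $\Omega_0$ indexes exactly those equivalent to $F_{\omega_0}(t,\cdot)$.

Group (7) by equivalence and apply the induction hypothesis. This gives $\sum_{\omega\in\Omega_0}w_\omega\phi(t-t_\omega)=0$ for almost every $t$. Distinct translates of $\phi$ are linearly independent, so
$$\sum_{\omega\in\Omega_0,\ t_\omega=t_{\omega_0}}w_\omega=0.$$
For each $\omega=(i,a)$ in this sum, the definition of $F_\omega$ shows that $g_i$ is equivalent to $g_{i_0}$. Hence $i=i_0$. The sum is then a positive multiple of $w_{i_0}\ne0$, a contradiction. ∎

## Appendix C. Proof of Theorem 2.4

For $U=\{0\}$, closedness says that every sublevel polyhedron has its Gaussian centroid at the origin. This resembles the balance law for stationary critical points of the heat flow [14]. We use only the behavior at high levels.

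Let $W=V\cap U^\perp$, $\beta_j=P_Wa_j$ and $b_j(u)=b_j+\langle a_j,u\rangle$. Choose $u\in U$ with the following two properties, each of which holds almost everywhere.

- $\mathbb E_\xi[\xi e^{mf(u+\xi)}]=0$ for all integers $m\ge1$. This follows from Lemma B.1.
- $b_i(u)=b_j(u)$ only if $b_i=b_j$ and $P_Ua_i=P_Ua_j$.

The affine functions $\langle\beta_j,\cdot\rangle+b_j(u)$ on $W$ are then distinct. Let $\mathcal C_j$ be the set on which the $j$th one is the unique maximum. Integration by parts and (2) give
$$\sum_j\beta_j\,e^{m^2\|\beta_j\|^2/2+mb_j(u)}\;\mathbb P(\xi+m\beta_j\in\mathcal C_j)=0.\tag{8}$$

Let $J$ be the set of indices that maximize $(\|\beta_j\|,b_j(u))$ lexicographically, and let $j\in J$. For $i\neq j$, either $\beta_i\ne\beta_j$ and $\langle\beta_i,\beta_j\rangle<\|\beta_j\|^2$, or $\beta_i=\beta_j$ and $b_i(u)<b_j(u)$. Hence $\mathbb P(\xi+m\beta_j\in\mathcal C_j)\to1$.

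Divide (8) by the exponential factor common to $J$ and let $m\to\infty$. This gives $\sum_{j\in J}\beta_j=0$. These vectors are nonzero because $W\ne\{0\}$, so $|J|\ge2$. By the choice of $u$, both $b_j$ and $P_Ua_j$ are constant on $J$. So is $\|a_j\|^2=\|P_Ua_j\|^2+\|\beta_j\|^2$. ∎

## Appendix D. Proofs of Theorems 3.1 and 3.2

### D.1 Proof of Theorem 3.1

Define $\lambda_t,T_t,v_t$ by running Algorithm 1 with the same random draws, with expectations in place of averages and with no thresholding.

*The population vectors lie in $U_\ell$.* Suppose that $v_1,\dots,v_{t-1}\in U_\ell$. The weight in step 2 is then a function of $(y,P_{U_\ell}x)$. For $\ell=1$, closedness gives $T_t\in U_\star$. For $\ell=2$, independence of the coordinates outside $V$ gives $T_t=P_VT_tP_V$. In both cases $v_t\in U_\ell$, and $T_t$ has at most $N=(ks)^\ell$ nonzero entries.

*They span $U_\ell$ almost surely.* Suppose that $U=\operatorname{span}(v_1,\dots,v_{t-1})\neq U_\ell$, and let $W=V\cap U^\perp$. We first find $Q$ with $\mathbb E[Q\mid y,P_Ux]\neq0$.

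For $\ell=1$, the space $U$ is not closed, so $Q=\langle w,x\rangle$ works for some $w\in W$.

For $\ell=2$, take $Q=\|P_Wx\|^2-\dim W$. Let $g$ be as in Appendix A.3 for (P) and (D), and let $g=f$ for (M). For almost every $u$, the continuous function $g(u+\cdot)$ is unbounded on $W$, as one sees by moving along a longest projected exponent or slope. Let $M(u)$ be the maximum of $|g(u+\xi)|$ over $\|\xi\|^2\le\dim W$. The event $\{|g(x)|>M(P_Ux)\}$ has positive probability, and $Q>0$ on it. Lemma B.1 gives the claim.

The expectation of $Q$ times the weight equals $\langle w,T_t\rangle$ for $\ell=1$ and $\operatorname{tr}(P_WT_t)$ for $\ell=2$. It is an entire function of $(\tau_t,\vartheta_t,\eta_{t1},\dots,\eta_{t,t-1})$, and by Lemma B.1 it is not identically zero. So it is nonzero almost surely. It follows that $P_Wv_t\neq0$ almost surely, and the dimension increases. Since $\dim V\le k$, the vectors $v_1,\dots,v_k$ span $U_\ell$.

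In orthonormal coordinates on $V$, the joint law of the $v_t$ depends only on the shape. Hence there is $C_0$, depending only on the shape and $\delta$, for which the following holds with probability at least $1-\delta/2$: every unit vector of $U_\ell$ equals $\sum_t\alpha_tv_t$ with $\sum_t|\alpha_t|\le C_0$.

*Estimation error.* Put $\epsilon_n=(s^\ell\log(ed/s)/n)^{1/2}\le1$. On the union of the supports of $\hat T_t$ and $T_t$, the array $\hat T_t$ is at least as close to $\tilde T_t$ as $T_t$ is. Therefore
$$\|\hat T_t-T_t\|_F\le2\sup_B\langle B,\tilde T_t-T_t\rangle,$$
where $B$ ranges over arrays with $\|B\|_F=1$ and at most $2N$ nonzero entries.

Condition on the earlier rounds and on the draws in step 1. For each such $B$, the variable $\langle B,H_\ell(x)\rangle$ has second moment at most $2$ and a sub-exponential norm bounded by an absolute constant. The weight is bounded by one. Apply Bernstein's inequality on a $\frac12$-net for each support. The union of these nets has log-cardinality at most $Cs^\ell\log(ed/s)$. So the supremum of $\langle B,\tilde T_t-\mathbb E\tilde T_t\rangle$ is at most $C\epsilon_n$, except with probability $\delta/(6k)$.

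The cosine is Lipschitz, so $|\langle B,\mathbb E\tilde T_t-T_t\rangle|\le\sqrt2\|\hat\lambda_t-\lambda_t\|$.

For $\ell=2$, Markov's inequality in $\zeta_t$ gives $\|\hat v_t-v_t\|\le C\|\hat T_t-T_t\|_F$, except with probability $\delta/(6k)$. All $|\eta_{ti}|$ are at most $C$, except with probability $\delta/6$. On the remaining event,
$$\|\hat v_t-v_t\|\le C\Big(\epsilon_n+\sum_{i<t}\|\hat v_i-v_i\|\Big),\qquad t=1,\dots,k.$$
Thus $\max_t\|\hat v_t-v_t\|\le C'\epsilon_n$, and every unit vector of $U_\ell$ is within $C_0C'\epsilon_n$ of $\hat V$. ∎

*Proof of Remark 3.3(3).* Let $\|M\|_\circ$ be the largest spectral norm of a principal submatrix of size at most $2ks$. For $\ell=2$, replace step 3 as follows. Let $\hat T_t$ be closest to $\tilde T_t$ in this norm among symmetric matrices of rank at most $k$ that are supported on a principal submatrix of size at most $ks$. Then $\|\hat T_t-T_t\|_F\le2\sqrt{2k}\,\|\tilde T_t-T_t\|_\circ$. This norm is a supremum of quadratic forms over $2ks$-sparse unit vectors. Their $\frac14$-nets have log-cardinality at most $Cs\log(ed/s)$, and the rest of the proof is unchanged. ∎

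### D.2 Proof of Theorem 3.2

Let $\theta'$ be any parameter list with $\max_j\|\theta_j'\|\le R$, and put $\Delta=\operatorname{dist}(\theta',\theta)$. We claim that, for every $p\geq2$,
$$c\Delta\le\|f_{\theta'}-f\|_{L^2},\qquad\|f_{\theta'}-f\|_{L^p}\le C_p\Delta.\tag{9}$$
All slopes involved span at most $2k$ dimensions. By rotation invariance we may work in $\mathbb R^{2k}$ with $\theta$ fixed, so the constants do not depend on $d$.

The upper bound follows from the Lipschitz property of the maximum and of log-sum-exp. In model (P) it follows from the mean value theorem and Hölder's inequality.

For the lower bound, note that $f_{\theta'}=f$ forces $\Delta=0$, because each of the $k$ distinct terms or pieces of $f$ must occur in $f_{\theta'}$. Suppose that the bound fails. By compactness and relabeling, there is a sequence $\theta'\to\theta$ with the correct signs such that $(f_{\theta'}-f)/\Delta\to0$ in $L^2$ and $(\theta'-\theta)/\Delta\to h\neq0$. The same quotient converges almost everywhere to
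$$\sum_j\omega_j(x)\langle h_j,[x;1]\rangle.$$
Here $\omega_j$ is the $j$th term in (P), the $j$th softmax weight in (D), and the indicator of the $j$th cell in (M). This function is not zero almost everywhere, because distinct exponentials are linearly independent over the polynomials and all cells have interior. This contradiction proves (9).

Now condition on the event of Theorem 3.1, used with $\delta/2$. Some candidate $\theta^0$ then satisfies $\operatorname{dist}(\theta^0,\theta)\le C\epsilon$. For a candidate $\theta'$ with $\Delta\ge K\epsilon$, put
$$Z=(y-f_{\theta'})^2-(y-f_{\theta^0})^2=(f_{\theta^0}-f_{\theta'})(2y-f_{\theta'}-f_{\theta^0}).$$
For a large constant $K$, (9) gives $\mathbb EZ\ge c^2\Delta^2/2$ and $\|Z\|_{L^p}\le C_p\Delta$. By the Marcinkiewicz–Zygmund and Markov inequalities, the sample mean of $Z$ is nonpositive with probability at most $C_p(\sqrt n\Delta)^{-p}$.

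Since $\mathcal N$ is $\epsilon$-separated, at most $C2^{ik(k+1)}$ candidates have $\Delta\le2^{i+1}K\epsilon$. Take $p=k(k+1)+2$ and sum over the shells $2^iK\epsilon\le\Delta<2^{i+1}K\epsilon$. The probability that the minimizer has $\Delta\ge K\epsilon$ is at most $C(\sqrt n\epsilon)^{-p}$. Under (1), this is at most $\delta/2$. ∎

## Appendix E. Proof of Theorem 4.1

Let $Y=(y_i,u_i)_{i\le n}$, and let $X$ collect the other covariates. The law of $Y$ is the same under $\mathbb P$ and $\mathbb Q$. Under $\mathbb P$, it is independent of $\beta=(\beta_l)$.

Expand $T=\sum_{|\alpha|\le D}T_\alpha(Y)h_\alpha(X)$ in orthonormal Hermite polynomials. The Cauchy–Schwarz inequality gives
$$(\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T)^2\le\Lambda\operatorname{Var}_{\mathbb Q}T,\qquad\Lambda=\sum_{1\le|\alpha|\le D}\mathbb E\big(\mathbb E_{\mathbb P}[h_\alpha(X)\mid Y]\big)^2.$$

For one observation, put $\chi_\nu=\mathbb E[h_\nu(\xi)\mid y,u]$ and $\lambda_\nu=\mathbb E\chi_\nu^2\in[0,1]$. Given $(y,u,\beta)$, the components of the $x^{(l)}$ orthogonal to the $\beta_l$ remain Gaussian and independent of $\xi$. So the conditional mean of any polynomial in the $x^{(l)}$ is its Gaussian inner product with the formal series $\sum_\nu\chi_\nu\prod_lh_{\nu_l}(\langle\beta_l,x^{(l)}\rangle)$.

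Let $\beta'$ be an independent copy of $\beta$, and put $\rho_l=\langle\beta_l,\beta_l'\rangle$. The identity $\mathbb E[h_i(\langle\beta_l,x\rangle)h_j(\langle\beta_l',x\rangle)]=\delta_{ij}\rho_l^i$ yields
$$1+\Lambda=\mathbb E_{\beta,\beta'}\Big[\Big(\sum_\nu\lambda_\nu\rho^\nu\Big)^n\Big]_{\le D},$$
where the bracket keeps the terms of total degree at most $D$ in $\rho$.

We have $\lambda_0=1$. Since $U_\star$ is closed, $\lambda_\nu=0$ for $|\nu|=1$. The part of degree $m$ is therefore at most $\|\rho\|_1^m$ times the number of ways to write $m$ as an ordered sum of $n$ nonnegative integers different from one. This number is zero for $m=1$. For $2\le m\le n$ it is at most
$$\sum_{1\le i\le m/2}\binom ni\binom{m-1}{i-1}\le(8en/m)^{m/2}.$$

Let $M$ be the size of the intersection of the supports of $\beta_1$ and $\beta_1'$, and put $\mu=s_0^2/d_0$. The $i$th factorial moment of $M$ is at most $\mu^i$. The Stirling numbers satisfy $S(m,i)\le\binom mim^{m-i}$, so $\mathbb EM^m\le(\mu+m)^m$.

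Given $M$, the variable $s_0\rho_1$ is a sum of $M$ independent signs. Khintchine's inequality gives
$$\mathbb E\|\rho\|_1^m\le q^ms_0^{-m}m^{m/2}\,\mathbb EM^{m/2}\le\big(q^2m(\mu+D)/s_0^2\big)^{m/2}.$$
Combining these bounds, $\Lambda\le\sum_{m\ge2}\kappa^{m/2}\le2\kappa$. ∎
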